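# Removing a mean-field perturbation from a lattice spin glass with centred Gaussian couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider Ising spins on $\mathbb Z^d$, at any positive temperature, with independent centred Gaussian couplings whose variances are translation invariant and summable. Add a mean-field interaction with strictly convex covariance, take the thermodynamic limit, and then remove the interaction. We prove that, in every limit point, the overlaps of the whole system coincide with the large-window overlaps of a metastate of the unperturbed model. This metastate obeys a maximum principle. The Edwards–Anderson model is included.

Suppose next that every pair coupling has positive variance, however fast the decay, and that the model has a Gaussian field or is even. Then all usual boundary conditions and all vanishing centred Gaussian perturbations give the same translation-averaged metastate, up to spin reversal in the even case. If the pair variances are at least $c|x-y|^{-\alpha}$ with $\alpha<2d$, the two limits also commute for the site overlaps of the periodic system.

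## 1 Introduction

Ghirlanda and Guerra [1] carried their overlap identities over to short-ranged models by adding a weak mean-field interaction, which they removed after the thermodynamic limit. They had to assume that the model is stable under this operation. Franz, Mézard, Parisi and Peliti [2] used the same hypothesis, under the name of stochastic stability, to relate the overlap distribution to measurable responses. They left it open for short-ranged spin glasses, for which it is conjectured in [3].

The difficulty is that the perturbation is extensive. However weak, it might break the sample into large domains with different overlaps. The overlap of the whole sample would then be an average over domains, and need not describe any state of the original model. We show that this does not happen for centred Gaussian couplings.

Our models have Boltzmann weight $e^{H}$, with the temperature absorbed in
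$$H(\sigma)=\sum_A J_A\sigma_A,\qquad \sigma_A=\prod_{x\in A}\sigma_x .$$
The sum runs over finite nonempty $A\subset\mathbb Z^d$. The $J_A$ are independent centred Gaussians with variances $t_A\ge0$, and throughout
$$t_{A+x}=t_A,\qquad \sum_{A\ni0}t_A<\infty. \tag{1}$$
The Edwards–Anderson (EA) model, in zero field or in a centred Gaussian field, is the main example. A model is *even* if $t_A=0$ whenever $|A|$ is odd.

Let $\Lambda_\ell=\{0,\dots,\ell-1\}^d$. We work in $\Lambda=\Lambda_L$, put $N=L^d$, and extend configurations periodically. Fix a finite nonempty set $E$ and put $\tau_x=\sigma_{x+E}$. The overlaps of replicas $a,b$ in a window $B$ and in the whole system are
$$Q^{ab}_B=\frac1{|B|}\sum_{x\in B}\tau^a_x\tau^b_x,\qquad R_{ab}=Q_\Lambda^{ab}.$$
The choice $E=\{0\}$ gives the site overlap, and a nearest-neighbour pair gives a link overlap. We write $Q_\ell$ for $Q_{\Lambda_\ell}$ and omit the indices $12$.

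The perturbation is an independent centred Gaussian Hamiltonian with covariance $\lambda N\xi(R)$, where
$$\xi(x)=\sum_{r\ge1}\xi_rx^r,\qquad \xi_r\ge0,\qquad \xi''(1)<\infty .$$
The Sherrington–Kirkpatrick (SK) interaction has $\xi(x)=x^2$. We obtain three results.

1. Let $\xi$ be strictly convex on $[-1,1]$, and send $L\to\infty$ and then $\lambda\to0$ along subsequences. The $R_{ab}$ become the overlaps of a metastate of the unperturbed model. This metastate maximises the mean of $\xi$ in a class that contains those produced by periodic, free and fixed boundary conditions.
2. If all pair variances are positive, and the model has a field or is even, this class has one element, up to spin reversal in the even case. The limit then depends neither on the subsequences nor on $\xi$.
3. If moreover the pair variances are at least $c|x-y|^{-\alpha}$ with $\alpha<2d$, the site overlaps of the unperturbed periodic system converge to the same limit. This is the static stability hypothesis of [2, 3] in its literal form, for the power-law models of [4] with $d<\alpha<2d$.

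Only the first result covers strictly finite range.

Earlier rigorous forms of stochastic stability [5, 6, 7, 8] concern perturbations of bounded total variance. Identities and ultrametricity for link overlaps in perturbed lattice models were obtained in [9]. An Ising model with an SK term was solved at high temperature in [10], and the locking of overlaps by weak couplings is studied in [11]. Metastates, and the distinction between window and total overlaps, are discussed in [12, 13]. It is shown in [13] that gauge-related boundary conditions give the same metastate.

Two of our tools are known. Concavity of the free energy in the variances appears for mean-field models in [14] and is used for the EA model in [15]. The estimate of section three is a variant of one by Marinari, Mourrat and Parisi [16], who give the history of the underlying log-concavity method. It quantifies a Kac limit of the kind found in [17]. We prove both tools in the form needed. Our contribution is the exchange of limits and the uniqueness argument.

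Section two collects the consequences of gauge invariance. In section three we replace the perturbation by one of finite range, and in section four we remove it. Section five treats models in which all pairs interact. The last section says what remains open.

## 2 Consequences of gauge invariance

For nonnegative $v=(v_A)_{A\subset\Lambda}$ let $H_v=\sum_A\sqrt{v_A}\,g_A\sigma_A$, with independent standard Gaussians $g_A$. Let $Z_v$ be the partition function, $\omega$ the Gibbs state, and $F(v)=\mathbb E\log Z_v$. Brackets $\langle\cdot\rangle$ denote the average over both replicas and disorder.

We identify $v$ with the covariance $\sum_Av_A\sigma_A^1\sigma_A^2$. Its constant term affects neither $F$ nor $\omega$ and will be ignored. Put $\|v\|=\sum_A|A||v_A|$ and $c_A=\mathbb E\,\omega(\sigma_A)^2$. Integration by parts gives
$$\langle g_A\sigma_A\rangle=\sqrt{v_A}(1-c_A),\qquad \frac{\partial F}{\partial v_A}=\frac{1-c_A}2,\qquad |F(v)-F(v')|\le\frac{\|v-v'\|}2. \tag{2}$$

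We use two classical facts about a probability density $\pi=e^{-V}$ with $V''\ge I$:
$$\operatorname{Var}_\pi f\le\pi\big(\nabla f\cdot(V'')^{-1}\nabla f\big)\le\pi(|\nabla f|^2), \tag{3}$$
$$|\pi'(f)-\pi(f)|\le\operatorname{Lip}(f)\sqrt{2D(\pi'|\pi)}. \tag{4}$$
Here $\pi'$ is any probability measure and $D$ is relative entropy. The first is the Brascamp–Lieb inequality [18]. The second is the dual form of Gaussian concentration [19].

For $\eta\in\{\pm1\}^\Lambda$, the gauge transformation $\sigma\to\eta\sigma$, $g_A\to\eta_Ag_A$ preserves $\langle\cdot\rangle$. Hence $\sigma$ is uniform and independent of $(g_A\sigma_A)_A$. The law $\pi_v$ of this vector has density $2^Ne^{H_v(+)}/Z_v$ with respect to the standard Gaussian. Since $\log Z_v$ is convex in $g$, both (3) and (4) apply to it. Partition functions are gauge invariant, so (2) yields
$$D(\pi_v|\pi_{v'})=\sum_A\big(\sqrt{v_A}-\sqrt{v_A'}\big)\sqrt{v_A}\,(1-c_A(v))-F(v)+F(v')\le\tfrac32\|v-v'\|. \tag{5}$$

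Next we show that $F$ is concave. Take a direction $K(\sigma,\sigma')=\sum_A\kappa_A\sigma_A\sigma_A'$ with real coefficients, and write $K_{ab}=K(\sigma^a,\sigma^b)$. A second integration by parts gives
$$\partial_K^2F=-\tfrac12\big\langle K_{12}^2-4K_{12}K_{13}+3K_{12}K_{34}\big\rangle. \tag{6}$$

Condition on $\sigma^1,\sigma^2$ and put $\varphi=K(\sigma^1,\cdot)-K(\sigma^2,\cdot)$. The conditional density of $g$ is proportional to $e^{-|g|^2/2}\omega(\sigma^1)\omega(\sigma^2)$. The gauge transformation with $\eta=\sigma^1\sigma^2$ preserves this density and reverses the sign of $f=\omega(\varphi)$. Thus $f$ has conditional mean zero.

With $u=(\sqrt{v_A}\sigma_A)_A$, we have $V''=I+2\operatorname{Cov}_\omega(u)$ and $\nabla f=\operatorname{Cov}_\omega(u,\varphi)$. For every vector $y$,
$$2y\cdot\nabla f-y\cdot V''y\le2\operatorname{Cov}_\omega(y\cdot u,\varphi)-2\operatorname{Var}_\omega(y\cdot u)\le\tfrac12\operatorname{Var}_\omega\varphi .$$
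Maximising over $y$ and using (3), we get $3\langle\omega(\varphi)^2\rangle\le\langle\omega(\varphi^2)\rangle$. In terms of replicas,
$$3\langle K_{12}K_{13}-K_{12}K_{34}\rangle\le\langle K_{12}^2-K_{12}K_{13}\rangle .$$
So (6) is nonpositive. By continuity up to the boundary, all nonnegative $v,v'$ satisfy
$$F(v')\le F(v)+\tfrac12\sum_A(v_A'-v_A)(1-c_A(v)). \tag{7}$$

## 3 Auxiliary fields and the range of the perturbation

For $\ell\le L$ define
$$K_\ell=\sum_{x\in\Lambda}\xi(Q_{x+\Lambda_\ell}).$$
This is a covariance with nonnegative coefficients, and $K_L=N\xi(R)$. We claim that, if $v\ge0$ is invariant under translations of the torus, $\ell\le\ell'\le L$ and $\lambda\ell^d\ge1$, then
$$|F(v+\lambda K_\ell)-F(v+\lambda K_{\ell'})|\le(1+10\xi''(1))\,\lambda N\,(\lambda\ell^d)^{-1/6}. \tag{8}$$

To prove it, fix an integer $k\ge1$ and $h>0$. Take independent standard Gaussian vectors $z_1,\dots,z_k\in\mathbb R^\Lambda$, and put
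$$U(\sigma)=H_v(\sigma)+h\sum_{j=1}^kz_j\cdot\tau,\qquad m_j=\frac{j-1}k,$$
$$X_k=\log\sum_\sigma e^{U(\sigma)},\qquad X_{j-1}=\frac1{m_j}\log\mathbb E_{z_j}e^{m_jX_j}\quad(2\le j\le k).$$
By Jensen's inequality, $\widehat F=\mathbb EX_1$ satisfies
$$0\le\widehat F(v)-F(v)\le kh^2N/2. \tag{9}$$

Let $\mathbf E$ refer to the law of $(g,z,\sigma)$ whose density, relative to Gaussian times counting measure, is
$$e^{U-X_k}\prod_{j=2}^ke^{m_j(X_j-X_{j-1})}=\exp\Big(U-\frac1k\sum_{j=1}^kX_j\Big). \tag{10}$$
Let $\mathcal F_j$ be generated by $g,z_1,\dots,z_j$, and let $\mathcal F_{k+1}$ include $\sigma$ as well. For a function $\varphi(\sigma)$ write $\varphi_j=\mathbf E(\varphi|\mathcal F_j)$. Adding $y\varphi$ to $U$ and differentiating the recursion at $y=0$ gives
$$X_j'=\varphi_j,\qquad X_j''=\sum_{i=j+1}^{k+1}m_i\,\mathbf E\big((\varphi_i-\varphi_{i-1})^2\big|\mathcal F_j\big)\ge\frac1k\operatorname{Var}(\varphi|\mathcal F_j). \tag{11}$$
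In particular each $X_j$ is convex in $(g,z)$, so (3) applies conditionally on $\sigma$.

Let $\sigma^{(j)}$ be a conditionally independent copy of $\sigma$ given $\mathcal F_j$, and let $Q_B^{(j)}$ be its overlap with $\sigma$ in $B$. Integration by parts in (10) gives
$$\frac{\partial\widehat F}{\partial v_A}=\frac12\Big(1-\frac1k\sum_{j=1}^k\mathbf E\,\sigma_A\sigma_A^{(j)}\Big). \tag{12}$$

We now bound the variance of $Q_B^{(j)}$. Define
$$S_j=\frac1{|B|}\sum_{x\in B}\tau_x\,\mathbf E(\tau_x|\mathcal F_j),\qquad Y_j=\frac1{h|B|}\sum_{x\in B}\tau_xz_{j,x},\qquad \partial_j=\frac1{h|B|}\sum_{x\in B}\tau_x\frac{\partial}{\partial z_{j,x}},$$
with $S_{k+1}=1$ and $Y_{k+1}=0$. By (11), $\partial_iS_j$ vanishes for $i>j$. For $i\le j$ it has a common value $W_j$, and
$$kW_j\ge\operatorname{Var}(Q_B^{(j)}|\mathcal F_j,\sigma).$$
The variables $S_j,Y_j,W_j$ are gauge invariant, when $z_{j,x}$ is transformed like $\tau_x$. Their joint law is therefore unchanged by conditioning on $\sigma$.

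The operator $\partial_i$, applied to the logarithm of the full density, gives $-Y_i+1-k^{-1}\sum_{l=i}^kS_l$. Hence
$$\operatorname{Cov}(Y_i,S_j)=-\frac1k\sum_{l=i}^k\operatorname{Cov}(S_l,S_j)+\mathbf 1_{i\le j}\,\mathbf EW_j .$$
Subtracting consecutive identities, we obtain
$$k\operatorname{Cov}(Y_{i+1}-Y_i,S_j)=\operatorname{Cov}(S_i,S_j)-\mathbf 1_{i=j}\,k\,\mathbf EW_j .$$
By (3), the left side is at most $\delta=k\sqrt{2/(h^2|B|)}$ in absolute value. The choices $i=j$ and $i=j+1$ give
$$k\,\mathbf EW_j\le\operatorname{Var}S_j+\delta,\qquad \operatorname{Var}S_j\le\mathbf E(S_{j+1}-S_j)^2+2\delta ,$$
the second bound being trivial for $j=k$. The Schwarz inequality and the orthogonality of martingale increments give $\sum_j\mathbf E(S_{j+1}-S_j)^2\le1$. Since $\operatorname{Var}Q_B^{(j)}\le\operatorname{Var}S_j+k\,\mathbf EW_j$, we conclude that
$$\frac1k\sum_{j=1}^k\operatorname{Var}Q_B^{(j)}\le\frac2k+5\delta. \tag{13}$$

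Choose $k=\lfloor(\lambda\ell^d)^{1/6}\rfloor$ and $h^2=\lambda/k^2$. Then (13) is at most $10/k$ whenever $|B|\ge\ell^d$.

Along the segment from $v+\lambda K_\ell$ to $v+\lambda K_{\ell'}$, translation invariance makes the mean of $Q_B^{(j)}$ independent of $B$. Expand $\xi$ to second order around this mean. By (12) and (13), the derivative of $\widehat F$ along the segment is at most $5\xi''(1)\lambda N/k$ in absolute value. The error from (9) is at most $\lambda N/(2k)$. This proves (8).

## 4 Removal of the perturbation

The periodic version of the model has covariance
$$t^L=\sum_{x\in\Lambda}\sum_{A\ni x}\frac{t_A}{|A|}\sigma_A^1\sigma_A^2 .$$
By (1),
$$\varepsilon_L=\frac1N\sum_{x\in\Lambda}\ \sum_{A\ni x,\ A\not\subset\Lambda}t_A\longrightarrow0 .$$
Both $t^L$ and the variance vector of any fixed boundary condition, chosen independently of the couplings, are within $N\varepsilon_L$ of the one for free boundary conditions.

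Call a sequence of variance vectors $v_n$ on boxes $\Lambda_{L_n}$ *admissible* if $L_n\to\infty$ and $\|v_n-t^{L_n}\|=o(L_n^d)$. All the boundary conditions just mentioned are admissible. So is $t^{L_n}+\lambda_nK_{L_n}$ when $\lambda_n\to0$, because $\|K_L\|\le|E|\xi'(1)N$.

Fill a large box $\Lambda_{L'}$ with independent copies of the periodic system of side $L$, leaving the remaining spins free. As $L'\to\infty$, the resulting vector is within $(2\varepsilon_L+o(1))L'^d$ of $t^{L'}$. By (2), $F(t^L)/N$ is therefore a Cauchy sequence.

Given an admissible sequence, look at the system from a uniformly chosen site $x$. For each $A$ with $t_A>0$, put $J_A=\sqrt{v_{A+x}}\,g_{A+x}$, with sites taken modulo $L_n$. Let $\Gamma$ be the law of $(\sigma_{x+y})_{y\in\mathbb Z^d}$ under $\omega$. We denote by $\mathcal M$ the set of all weak limit points of the law of $(J,\Gamma)$, over all admissible sequences. Since $v_{A+x}\to t_A$ in probability, the limiting $J$ has the law of the unperturbed couplings.

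For a finite family $\mathcal A$ of sets with $t_A>0$, let $\Gamma^{\mathcal A}$ be $\Gamma$ reweighted by $\exp(-\sum_{A\in\mathcal A}J_A\sigma_A)$. Let $\vartheta_y$ flip the spin at $y$. Every $\mu\in\mathcal M$ has the following properties.

**(i)** It is translation invariant.

**(ii)** $\Gamma^{\mathcal A}$ is independent of $J_{\mathcal A}$.

**(iii)** $\mathbb E\,\|\Gamma^{\mathcal A}-\vartheta_y\Gamma^{\mathcal A}\|_{TV}\le\big(\sum_{A\ni y,\,A\notin\mathcal A}t_A\big)^{1/2}$.

**(iv)** The law of $(J,\sigma)$, with $\sigma$ a single sample from $\Gamma$, does not depend on $\mu$.

The first two follow from the construction, since reweighting is continuous. For (iii), formula (2) gives $\mathbb ED(\omega|\vartheta_y\omega)\le2\sum_{A\ni y}v_A$ in any finite system. Apply this with the couplings in $\mathcal A$ removed, and use Pinsker's inequality and the lower semicontinuity of total variation.

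For (iv), let $\varphi$ be a bounded Lipschitz function of finitely many $g_A\sigma_A$. The average of its translates has Lipschitz constant $O(N^{-1/2})$. By (4) and (5), the means of this average under $v$ and $v'$ differ by at most $C_\varphi\sqrt{\|v-v'\|/N}$. The tiling above shows that the mean converges for $t^L$. It then has the same limit along every admissible sequence. Since $\sigma$ is uniform and independent of $(g_A\sigma_A)$, this proves (iv).

For a finite-range model, take $\mathcal A$ to contain all interactions at $y$. Then (iii) is the DLR equation at $y$, so $\Gamma$ is a Gibbs state of the unperturbed model. Together with (i) and (ii), this makes $\mu$ a metastate in the sense of [12]. For infinite range we use the same name, with (iii) as the DLR condition.

For independent samples $\sigma^a$ from $\Gamma$, the ergodic theorem defines
$$q_{ab}=\lim_{\ell\to\infty}Q_\ell^{ab}.$$
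Along a further subsequence, we may take the limit of $(J,\Gamma)$ jointly with the replicas and their total overlaps $R_{ab}$. Averaging a window overlap over $x$ gives $R$. Hence, in any such joint limit,
$$\mathbb E(q\,|\,R)=R. \tag{14}$$
This relation still allows the domains described in the introduction. We now exclude them.

A *$\xi$-limit* is a limit point of this joint law for $t^L+\lambda K_L$, taken first as $L\to\infty$ and then as $\lambda\downarrow0$. By a diagonal argument, its metastate belongs to $\mathcal M$.

For fixed $\ell$, the covariance $t^L+\lambda K_\ell$ is again the periodic version of a model satisfying (1). Thus $f_\ell(\lambda)=\lim_LF(t^L+\lambda K_\ell)/N$ exists. By (8), so does
$$f(\lambda)=\lim_{L\to\infty}\frac1NF(t^L+\lambda K_L)=\lim_{\ell\to\infty}f_\ell(\lambda). \tag{15}$$
The function $f$ is concave and Lipschitz. Define $M$ by $f'(0+)=(\xi(1)-M)/2$.

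The finite-volume derivative in $\lambda$ is $(\xi(1)-\langle\xi(R)\rangle)/2$. By concavity, its limit points lie between $f'(\lambda+)$ and $f'(\lambda-)$. Both tend to $f'(0+)$ as $\lambda\downarrow0$. Therefore every $\xi$-limit satisfies
$$\mathbb E\,\xi(R)=M. \tag{16}$$

On the other hand, take any $\mu\in\mathcal M$ and an admissible sequence $v_n$ converging to it. Inequality (7), with $v'=v_n+\lambda K_\ell$, gives in the limit
$$f_\ell(\lambda)\le f(0)+\frac\lambda2\big(\xi(1)-\mathbb E_\mu\,\xi(Q_\ell)\big).$$
There is no error term, so we may send $\ell\to\infty$ at fixed $\lambda$, using (15). Dividing by $\lambda$ and then sending $\lambda\downarrow0$ yields
$$\mathbb E_\mu\,\xi(q)\le M\qquad\text{for all }\mu\in\mathcal M. \tag{17}$$
This gives our first result.

**THEOREM 1.** *Assume (1), and let $\xi$ be strictly convex on $[-1,1]$. In every $\xi$-limit,*
$$R_{ab}=q_{ab}\quad\text{almost surely, for all }a,b .$$
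*The metastate of this limit maximises $\mathbb E_\mu\xi(q)$ over $\mathcal M$, and*
$$f'(0+)=\frac12\Big(\xi(1)-\max_{\mu\in\mathcal M}\mathbb E_\mu\,\xi(q)\Big).$$

**PROOF.** By (16) and (17), $\mathbb E\xi(q)\le\mathbb E\xi(R)$. By (14), Jensen's inequality gives the reverse bound. Strict convexity forces $q=R$, and both sides equal $M$. ∎

**COROLLARY.** *Assume (1) and $t_E>0$. This covers the link overlap of the EA model, and its site overlap in a Gaussian field. Then $\bar q=\mathbb E_\mu q$ does not depend on $\mu\in\mathcal M$, and exactly one of the following holds.*

*(a) Every $\mu\in\mathcal M$ has $q=\bar q$ almost surely, and $R\to\bar q$ in probability along every admissible sequence.*

*(b) Some $\mu\in\mathcal M$ has a nonconstant overlap, and $R$ is nonconstant in every $\xi$-limit, for every $\xi$ strictly convex on $[-1,1]$.*

**PROOF.** By (ii) and integration by parts, $\mathbb E\,J_E\Gamma(\sigma_E)=t_E(1-\mathbb E_\mu q)$. The left side is fixed by (iv). If $q=\bar q$ for every $\mu$, then (14) gives (a). Otherwise Theorem 1 gives $\mathbb E\xi(R)>\xi(\bar q)$, while $\mathbb ER=\bar q$. ∎

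For most perturbations the law of $R$ converges without subsequences, in every model satisfying (1). Draw the coefficients independently, with $\xi_2$ uniform in $[1,2]$ and $\xi_r$ uniform in $[0,4^{-r}]$ for $r\ne2$. Then $\xi$ is strictly convex. The supremum of $\mathbb E_\mu\xi(q)$ over $\mathcal M$ is convex in each coefficient, so almost surely all its partial derivatives exist. These derivatives are the moments of $q$ in every maximiser, and hence of $R$ in every $\xi$-limit.

## 5 Models in which all pairs interact

In this section we assume, besides (1), that
$$t_{\{x,y\}}>0\ \text{ for all }x\ne y,\qquad\text{and either }t_{\{0\}}>0\text{ or the model is even.} \tag{18}$$
The variances may decay arbitrarily fast. In the even case, Theorems 2 and 3 are understood after multiplying each replica by an independent random global sign. Equivalently, $\Gamma$ is symmetrised under spin reversal.

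We show that the one-replica law in (iv) determines the metastate. Let $\mathcal A$ be a finite family as above, and put $G(\sigma)=\sum_{A\in\mathcal A}j_A\sigma_A$. By (ii),
$$\mathbb E\big(e^{-G(\sigma)}\,\big|\,J_{\mathcal A}=j\big)=\mathbb E\,\frac1{\Gamma^{\mathcal A}(e^G)}. \tag{19}$$
The right side is continuous in $j$. By (iv), it is independent of $\mu$ for every $j$. We shall use distant spins to replace $e^G$ by an arbitrary positive local function.

Fix a finite set $T$ and a function $w>1$ on $\{\pm1\}^T$. We use the representation of positive functions by hidden spins, familiar from Boltzmann machines [20]. For each $\eta\in\{\pm1\}^T$, introduce a spin $s_\eta$ and put
$$\zeta_\eta(\sigma)=\tfrac12\log(w(\eta)-1)+b\,(\eta\cdot\sigma-|T|),\qquad G=\sum_\eta(1+s_\eta)\,\zeta_\eta(\sigma).$$
Then
$$w_G:=\sum_se^{G}=\prod_\eta\big(1+e^{2\zeta_\eta}\big)\longrightarrow w\qquad(b\to\infty).$$
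Apart from a constant, $G$ contains only fields and pair couplings.

In the even case, take $w$ even and fix $x_0\in T$. Use only the $\eta$ with $\eta_{x_0}=1$, and put $G=\sum_\eta(1+s_\eta\sigma_{x_0})\zeta_\eta(\sigma_{x_0}\sigma)$. Again $w_G\to w$, and now only pair couplings and a constant occur.

Fix $b$. Identify the $n$ hidden spins with the lattice spins in a translate $Y=Y_0+z$ of a fixed set of $n$ sites. Fix also a radius $r$. Among the sets with $t_A>0$, consider three families, which are disjoint for large $z$:

- $\mathcal T$, the subsets of $T$;
- $\mathcal N_z$, the sets of diameter at most $r$ that meet $Y$;
- $\mathcal P_z$, the pairs joining $T$ to $Y$.

Their union $\mathcal A$ contains every nonconstant term of $G$. So $\mathbb E[1/\Gamma^{\mathcal A}(2^ne^G)]$ is independent of $\mu$, by (19). We compare it with $\mathbb EX$, where $X=1/\Gamma^{\mathcal T}(w_G)$, in three steps.

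First, $w_G$ is the average of $2^ne^G$ over all flips in $Y$. Hence (iii) gives
$$\mathbb E\left|\frac1{\Gamma^{\mathcal A}(2^ne^G)}-\frac1{\Gamma^{\mathcal A}(w_G)}\right|\le C_G\Big(\sum_{A\ni0,\ \operatorname{diam}A>r}t_A\Big)^{1/2}, \tag{20}$$
uniformly in $z$.

Second, restoring the couplings in $\mathcal P_z$ changes $\Gamma^{\mathcal A}(w_G)$ by a factor between $\exp(\pm2\sum_{\mathcal P_z}|J_A|)$. This factor tends to one in probability as $z\to\infty$. All the quantities being averaged are bounded, so this step costs $o(1)$.

Third, put $\psi_z(j)=\mathbb E(X\,|\,J_{\mathcal N_z}=j)$. By (ii), $\psi_z$ has a version that is Lipschitz uniformly in $z$, and
$$\psi_z(0)=\mathbb E\big[1/\Gamma^{\mathcal T\cup\mathcal N_z}(w_G)\big].$$
Choose $z_i\to\infty$ so that the families $\mathcal N_{z_i}$ are disjoint. Their couplings are independent, and Bessel's inequality gives $\sum_i\operatorname{Var}\psi_{z_i}\le\operatorname{Var}X$. Thus $\psi_{z_i}\to\mathbb EX$ in $L^2$ of one fixed nondegenerate Gaussian measure on a finite-dimensional space. The uniform Lipschitz bound then gives $\psi_{z_i}(0)\to\mathbb EX$.

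It follows that the values of $\mathbb EX$ in two metastates differ by at most twice the right side of (20). Let $r\to\infty$ and then $b\to\infty$. We find that
$$\mathbb E_\mu\frac1{\Gamma^{\mathcal T}(w)}\quad\text{does not depend on }\mu\in\mathcal M. \tag{21}$$

**THEOREM 2.** *Assume (1) and (18). Then $\mathcal M$ has exactly one element $\mu_*$, after symmetrisation in the even case. For every $\xi$ strictly convex on $[-1,1]$, the array $(R_{ab})$ has in every $\xi$-limit the law of $(q_{ab})$ under $\mu_*$.*

**PROOF.** Take $w=2+\epsilon\varphi$ in (21) and expand in $\epsilon$. This determines all moments of $\Gamma^{\mathcal T}(\varphi)$, for every function $\varphi$ of the spins in $T$ (every even function, in the even case). By the Cramér–Wold theorem, the law of the restriction of $\Gamma^{\mathcal T}$ to these functions is determined. By (ii), so is the joint law of $J_{\mathcal T}$ and the corresponding restriction of $\Gamma$. Since $T$ is arbitrary, the first assertion follows. Theorem 1 gives the second. ∎

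It remains to compare $\mu_*$ with the total overlaps of the unperturbed finite system. Take $E=\{0\}$ and suppose that, for some $c>0$,
$$t_{\{x,y\}}\ge c\,|x-y|_\infty^{-\alpha},\qquad d<\alpha<2d. \tag{22}$$
The model then contains an SK-like interaction at every scale.

Let $P_\ell=\sum_xQ_{x+\Lambda_\ell}^2$. Its pair coefficients are at most $2\ell^{-d}$, and they vanish at torus distance $\ell$ or more. For any translation-invariant $v\ge t^L$ we therefore have $v-\theta P_\ell\ge0$, where $\theta=c\,\ell^{d-\alpha}/2$.

Fix $\gamma$ with $\alpha/d-1<\gamma<1$. Put $\ell'=\lceil\ell^\gamma\rceil$ and $v'=v-\theta P_\ell+\theta P_{\ell'}$. For large $\ell$, inequalities (7) and (8) give, in the system $v$,
$$\langle Q_{\ell'}^2\rangle-\langle Q_\ell^2\rangle\le\frac{2\,(F(v)-F(v'))}{\theta N}\le42\,(\theta\ell'^d)^{-1/6}\le C\ell^{-\nu},$$
where $\nu=(\gamma d+d-\alpha)/6>0$.

Fix a large $n<L$. Iterate $\ell\mapsto\ell'$ from $\ell=L$ until the scale first falls to $n$ or below. Each step at least halves the scale, so the errors sum geometrically. Since $\langle Q_\ell R\rangle=\langle R^2\rangle$, we obtain
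$$\min_{n^\gamma\le\ell\le n}\big\langle(Q_\ell-R)^2\big\rangle\le Cn^{-\nu}, \tag{23}$$
with $C$ independent of $L$ and $v$.

**THEOREM 3.** *Assume (1), (18) and (22), and consider site overlaps. Let $\xi$ be as in the introduction, not necessarily convex. For any $L_n\to\infty$ and any $\lambda_n\ge0$ tending to zero, the array $(R_{ab})$ of the periodic system $t^{L_n}+\lambda_nK_{L_n}$ converges in law to $(q_{ab})$ under $\mu_*$, with the sign convention above in the even case. In particular, the unperturbed array converges, and the two orders of the limits $L\to\infty$ and $\lambda\downarrow0$ give the same result.*

**PROOF.** Estimate (23) passes to every joint limit point. There $Q_\ell\to q$ in $L^2$, so $R=q$. Theorem 2 identifies the law. ∎

**COROLLARY.** *Under the same assumptions, the limit of the unperturbed array $(|R_{ab}|)$ satisfies the identities of [1] for all powers, and is ultrametric.*

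**PROOF.** Choose all $\xi_r>0$ and let $v=t^L+\lambda K_L$. Let $\kappa_A$ be the coefficients of $R^r$, so that $v_A\ge\lambda\xi_rN\kappa_A$. By (3), the variable $\sum_{A\ne\emptyset}\kappa_Ag_A\sigma_A^1/\sqrt{v_A}$, summed over $\kappa_A>0$, has variance at most $1/(\lambda\xi_rN)$. Integration by parts against a bounded function $\varphi$ of the overlaps of $n$ replicas gives, as in [1],
$$n\langle\varphi R_{1,n+1}^r\rangle=\langle\varphi\rangle\langle R_{12}^r\rangle+\sum_{a=2}^n\langle\varphi R_{1a}^r\rangle+O\big((\lambda\xi_rN)^{-1/2}\big).$$
The identities thus hold exactly in every $\xi$-limit. An exchangeable positive semidefinite array satisfying them for all $r$ has $R_{12}\ge0$ and $R_{23}\ge\min(R_{12},R_{13})$ almost surely, by Talagrand's positivity principle and Panchenko's theorem [21]. Theorem 3 transfers these properties to the absolute overlaps of the unperturbed system. ∎

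## 6 Concluding remarks and open questions

For centred Gaussian couplings and strictly convex $\xi$, the procedure of [1] yields the overlaps of a metastate of the original model. When $t_E>0$, it gives a trivial overlap exactly when every metastate in $\mathcal M$ does. We have not determined which alternative holds in the EA model at low temperature.

Two parts of the stability problem remain open for strictly finite range. Without uniqueness of the metastate, the limit could depend on $\xi$ or on the subsequence. Without a bound such as (23), the total overlap of the unperturbed finite system could differ from its window overlaps. What (14) and (17) give in this case is the one-sided comparison $\limsup\langle\xi(R)\rangle\le M$, for convex $\xi$ and every admissible sequence.

Gauge invariance and the Gaussian law are used throughout. Uniform fields, couplings with nonzero mean and $\pm J$ couplings are not covered. Nor is the dynamical continuity hypothesis that [2] requires in addition to the static one.
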